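# Short Proofs of the Consistency of One-Sided Dynamic Principal Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the two consistency theorems of Peña, Smucler and Yohai for one-sided dynamic principal components (ODPC). We show that the recovery of the common part of a dynamic factor model follows from Pythagoras' theorem and the triangle inequality, once the data are projected on the span of the true and the fitted loadings. The argument dispenses with two of the four original conditions, and in particular allows cross-correlated idiosyncratic terms. With $m$ series, it bounds the mean squared error per series by $O(1/m)$, an order that cannot be improved. We also show that, for stationary and ergodic data, the existence and strong consistency of the estimators follow from the ergodic theorem applied to a single matrix.

*Keywords:* dimension reduction; dynamic factor models; least squares.

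## 1 Introduction

A large set of time series is often summarized by a few components, and one would like to know what these components estimate. Brillinger (1981) defined dynamic principal components through two-sided filters. Forni et al. (2000) used them to recover the common part of a dynamic factor model, and Stock and Watson (2002) estimated static factors by ordinary principal components. Peña and Yohai (2016) introduced generalized components, which need not be linear in the data.

Peña, Smucler and Yohai (2017), henceforth PSY, introduced the ODPC, which use no future observations, and established two results. Their Theorem 1 says that the estimators approach the set of population optima. Its proof takes five lemmas, one of which rests on a uniform ergodic theorem for VC-major classes. Their Theorem 3 says that, in a factor model, the optimal reconstruction approaches the common part. Its proof combines an asymptotic expansion of the error of a trial component (their Theorem 2) with two lemmas on linear prediction, which require a diagonal idiosyncratic covariance matrix. Our numbering and comparisons refer to the arXiv version of PSY.

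The closest later argument is that of Smucler (2019), for generalized components. He compares the fit with the true factor, which is an admissible component in his problem but in general not in ours. He then controls a cross term by a singular value decomposition and a separate bound on the size of the fit. In reduced-rank regression, Bunea, She and Wegkamp (2011) control the same kind of cross term by the duality of the spectral and nuclear norms. They bound the error by an approximation term plus the rank times the largest eigenvalue of the noise, up to constants. Our bound has this form too, but no cross term has to be estimated. The common part, the optimal reconstruction and a trial reconstruction all lie in one fixed subspace of $\mathbb R^m$ of bounded dimension, and such a subspace contains only a bounded amount of noise.

The tools we use are known, and our contribution is to show that they suffice. Projecting the noise on the sum of two model spaces is standard in model selection; see Birgé and Massart (2001). Our trial component is that of PSY, except that its weights are replaced by least squares factor scores, in the spirit of Bartlett (1937). This makes an identity exact that for them holds only in the limit. Comparing empirical and population norms through a Gram matrix is the method of Cohen, Davenport and Leviatan (2013), and Eigel, Schneider and Trunschke (2022) use such norm comparisons for nonlinear models. The final compactness step goes back to Wald (1949).

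Section 2 recalls the definition of the ODPC. Section 3 states the results for stationary series and Section 4 those for the factor model. Section 5 contains conclusions and an extension. All the proofs are in Section 6. Apart from elementary linear algebra and compactness, they use only the ergodic theorem.

## 2 One-sided dynamic components and their reconstruction error

Let $\mathbf z_t\in\mathbb R^m$ be a second order stationary series with mean zero. Fix integers $k_1,k_2\ge0$ and put $k=k_1+k_2$ and $r=k_2+1$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. For a random vector $\mathbf u$, let $\|\mathbf u\|_{L^2}=(\mathbb E\|\mathbf u\|^2)^{1/2}$.

Let $\mathbf x_t=(\mathbf z_t',\dots,\mathbf z_{t-k_1}')'$. A vector of weights $\mathbf a\in\mathbb R^{m(k_1+1)}$ defines the component $\mathbf a'\mathbf x_t$. Together with a matrix $\mathbf D\in\mathbb R^{(r+1)\times m}$ it defines, for $\theta=(\mathbf a,\mathbf D)$, the reconstruction

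$$
\mathbf z_t^R(\theta)=\mathbf D'\mathbf g_t(\mathbf a),\qquad 
\mathbf g_t(\mathbf a)=(1,\mathbf a'\mathbf x_t,\dots,\mathbf a'\mathbf x_{t-k_2})'. \tag{1}
$$

The first row of $\mathbf D$ is the intercept $\boldsymbol\alpha'$ and the other $r$ rows are the loadings. The parameter space is $\Theta=\{(\mathbf a,\mathbf D):\|\mathbf a\|=1\}$. Any $\mathbf a\ne\mathbf 0$ gives an admissible reconstruction, because its norm can be absorbed in the loadings.

For $T>k$ observations, the sample and population criteria are

$$
\mathrm{MSE}(\theta)=\frac1{T-k}\sum_{t=k+1}^T\|\mathbf z_t-\mathbf z_t^R(\theta)\|^2,\qquad
\mathrm{MSE}_0(\theta)=\mathbb E\|\mathbf z_t-\mathbf z_t^R(\theta)\|^2 .
$$

Both are polynomials in $\theta$. An ODPC estimator $\widehat\theta_T$ is any minimizer of $\mathrm{MSE}$ on $\Theta$. We denote by $\mathcal I$ the set of minimizers of $\mathrm{MSE}_0$ on $\Theta$, and put

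$$
d(\theta,\mathcal I)=\inf\{\|\mathbf a-\mathbf a^*\|+\|\mathbf D-\mathbf D^*\|_F:(\mathbf a^*,\mathbf D^*)\in\mathcal I\}.
$$

## 3 Wald type consistency for stationary series

Here $m$ is fixed and $T\to\infty$. The following assumption excludes degenerate components.

**Condition 1.** For every unit vector $\mathbf a$ and every nonzero $\mathbf v\in\mathbb R^{r+1}$, we have $\mathbb P(\mathbf v'\mathbf g_t(\mathbf a)=0)<1$.

PSY ask that these probabilities be at most some $\eta<1$, which implies Condition 1. The two propositions below show that the sample and population problems have solutions.

**Proposition 1.** *Suppose that $\mathbf z_t$ is strictly stationary and ergodic and satisfies Condition 1. Then, almost surely, $\mathrm{MSE}$ attains its minimum on $\Theta$ for all large $T$.*

**Proposition 2.** *Under Condition 1, $\inf_{\|\mathbf a\|=1}\mathrm{MSE}_0(\mathbf a,\mathbf D)\to\infty$ as $\|\mathbf D\|_F\to\infty$. Hence the sublevel sets of $\mathrm{MSE}_0$ in $\Theta$ are compact, and $\mathcal I$ is not empty.*

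**Theorem 1.** *Under the assumptions of Proposition 1, almost surely, every sequence of ODPC estimators satisfies $d(\widehat\theta_T,\mathcal I)\to0$.*

## 4 Recovery of the common part in the dynamic factor model

Now let the number of series grow, with $k_1$ and $k_2$ fixed. Suppose that

$$
\mathbf z_t=\boldsymbol\chi_t+\mathbf e_t,\qquad \boldsymbol\chi_t=\mathbf B'\mathbf f_t,\qquad \mathbf f_t=(f_t,\dots,f_{t-k_2})',
$$

where $f_t$ is a scalar factor and $\mathbf B$ is a nonrandom $r\times m$ matrix. We call $\boldsymbol\chi_t$ the common part and $\mathbf e_t$ the idiosyncratic part. The next condition is Condition 2 of PSY.

**Condition 2.**

(a) $\mathbf B\mathbf B'/m\to\mathbf I_r$.

(b) The processes $f_t$ and $\mathbf e_t$ are centered and second order stationary, and $\lambda_m:=\lambda_{\max}(\mathbb E\,\mathbf e_t\mathbf e_t')$ is bounded in $m$.

(c) $\mathbb E f_t\mathbf e_{t'}=\mathbf 0$ for all $t$ and $t'$.

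By (a), $\mathbf B$ has rank $r$ for all large $m$, and we consider only such $m$. Put

$$
\kappa_m=\frac{\lambda_{\max}(\mathbf B\mathbf B')}{\lambda_{\min}(\mathbf B\mathbf B')},\qquad
K_m=\left(\sqrt{r\kappa_m}+2\sqrt{2r+1}\right)^2\lambda_m .
$$

Then $\kappa_m\to1$ and $K_m=O(1)$. The first result compares the optimal error with the idiosyncratic variance.

**Theorem 2.** *Under Condition 2, every $\theta^*\in\mathcal I$ satisfies*

$$
\left|\frac1m\mathrm{MSE}_0(\theta^*)-\frac1m\sum_{j=1}^m\mathbb E e_{t,j}^2\right|\le\frac{K_m}{m}.
$$

The main result is that the optimal reconstruction recovers the common part.

**Theorem 3.** *Under Condition 2, every $\theta^*\in\mathcal I$ satisfies*

$$
\frac1m\,\mathbb E\|\mathbf B'\mathbf f_t-\mathbf z_t^R(\theta^*)\|^2\le\frac{K_m}{m}.
$$

*In particular, the left side tends to zero as $m\to\infty$, uniformly over $\mathcal I$.*

These statements contain Theorems 2 and 3 of PSY. Those are formulated without an intercept, but this makes no difference: since $\mathbb E\mathbf z_t=\mathbf 0$, an intercept only adds $\|\boldsymbol\alpha\|^2$ to $\mathrm{MSE}_0$, so it vanishes on $\mathcal I$. Condition 1 is needed only to guarantee that $\mathcal I$ is not empty. We do not use their Condition 3 (a spectral density and an eigenvalue separation) or their Condition 4 (bounded variances and a diagonal idiosyncratic covariance matrix).

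The order $1/m$ in Theorem 3 is attained. Take $k_1=k_2=0$ and $\mathbf B=\mathbf 1_m'$, and let all the $f_t$ and $e_{t,j}$ be independent standard normal variables. The ODPC is then the first ordinary principal component of the covariance matrix $\mathbf 1_m\mathbf 1_m'+\mathbf I_m$. It reconstructs each series by the cross-sectional mean $f_t+m^{-1}\sum_je_{t,j}$, so the left side in Theorem 3 equals $1/m$.

## 5 Conclusions and possible extensions

Each consistency property of the ODPC comes from one finite-dimensional fact. For fixed $m$, all the residuals are linear functions of one random vector, so a single Gram matrix controls the criterion on the whole of $\Theta$. For growing $m$, only $2r+1$ directions of the noise enter the comparison between the optimal and the trial reconstructions.

The second argument also applies to a fixed sample, since it uses the noise only through inequality (3) below. In its proof, replace $\mathbb E$ by the average over $t=k+1,\dots,T$, replace $\theta^*$ by any minimizer $\widehat\theta_T$ of $\mathrm{MSE}$, and replace $\lambda_m$ by

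$$
\widehat\lambda=\lambda_{\max}\Big(\frac1{T-k}\sum_{t=1}^T\mathbf e_t\mathbf e_t'\Big).
$$

Inequality (3) remains true, and the projection still does not depend on $t$. The same lines therefore give

$$
\frac1{m(T-k)}\sum_{t=k+1}^T\|\boldsymbol\chi_t-\mathbf z_t^R(\widehat\theta_T)\|^2\le\left(\sqrt{r\kappa_m}+2\sqrt{2r+1}\right)^2\frac{\widehat\lambda}{m}.
$$

Thus $m$ and $T$ may grow together, provided that $\widehat\lambda/m\to0$. Like those of PSY, our theorems concern the first component. We have not studied several components fitted one after another.

## 6 Appendix

We use Birkhoff's ergodic theorem in the following form. If $\mathbf z_t$ is strictly stationary and ergodic and $\varphi(\mathbf z_t,\dots,\mathbf z_{t-k})$ is integrable, then its average over $t=k+1,\dots,T$ converges almost surely to its expectation.

**Lemma 1.** *Suppose that $\mathbf z_t$ is strictly stationary and ergodic. There are random variables $\varepsilon_T\ge 0$ such that, almost surely, $\varepsilon_T\to0$ and*

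$$
(1-\varepsilon_T)\,\mathrm{MSE}_0(\theta)\le\mathrm{MSE}(\theta)\le(1+\varepsilon_T)\,\mathrm{MSE}_0(\theta)\quad\text{for all }\theta\in\Theta,\ T>k. \tag{2}
$$

**Proof of Lemma 1.** Apply the Gram–Schmidt process in $L^2$ to the coordinates of $\mathbf y_t=(1,\mathbf z_t',\dots,\mathbf z_{t-k}')'$, discarding those that depend linearly on earlier ones. This gives nonrandom matrices $\mathbf A$ and $\mathbf M$ such that $\mathbf u_t=\mathbf A\mathbf y_t$ satisfies $\mathbb E\mathbf u_t\mathbf u_t'=\mathbf I$ and, almost surely, $\mathbf y_t=\mathbf M\mathbf u_t$. By stationarity, the same matrices serve for every $t$.

By (1), the residual $\mathbf z_t-\mathbf z_t^R(\theta)$ is a linear function of $\mathbf y_t$. Hence, outside one null set, its $j$-th coordinate equals $\mathbf c_j'\mathbf u_t$ for all $t$ and $\theta$, where $\mathbf c_j=\mathbf c_j(\theta)$ is nonrandom. With $\mathbf G_T=(T-k)^{-1}\sum_{t=k+1}^T\mathbf u_t\mathbf u_t'$, we get

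$$
\mathrm{MSE}(\theta)=\sum_{j=1}^m\mathbf c_j'\mathbf G_T\mathbf c_j,\qquad \mathrm{MSE}_0(\theta)=\sum_{j=1}^m\mathbf c_j'\mathbf c_j .
$$

So (2) holds with $\varepsilon_T=\|\mathbf G_T-\mathbf I\|$, which tends to zero almost surely by the ergodic theorem. ∎

**Proof of Proposition 2.** By Condition 1, the polynomial $(\mathbf a,\mathbf v)\mapsto\mathbb E(\mathbf v'\mathbf g_t(\mathbf a))^2$ is positive on the compact set $\|\mathbf a\|=\|\mathbf v\|=1$. It is therefore at least $c^2$ there, for some $c>0$. Applying this to each column of $\mathbf D$ gives $\|\mathbf z_t^R(\theta)\|_{L^2}\ge c\|\mathbf D\|_F$, and so

$$
\mathrm{MSE}_0(\theta)^{1/2}\ge c\|\mathbf D\|_F-\|\mathbf z_t\|_{L^2}\qquad\text{for all }\theta\in\Theta.
$$

The sublevel sets of the continuous function $\mathrm{MSE}_0$ are thus closed and bounded, and its minimum is attained. ∎

**Proof of Proposition 1 and Theorem 1.** Fix an outcome for which the conclusion of Lemma 1 holds, and take $T$ so large that $\varepsilon_T\le1/2$. Then $\mathrm{MSE}\ge\mathrm{MSE}_0/2$. By Proposition 2, the continuous function $\mathrm{MSE}$ has compact sublevel sets and attains its minimum. This proves Proposition 1.

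For any minimizer $\widehat\theta_T$ and any $\theta^*\in\mathcal I$,

$$
(1-\varepsilon_T)\,\mathrm{MSE}_0(\widehat\theta_T)\le\mathrm{MSE}(\widehat\theta_T)\le\mathrm{MSE}(\theta^*)\le(1+\varepsilon_T)\,\mathrm{MSE}_0(\theta^*).
$$

Hence $\mathrm{MSE}_0(\widehat\theta_T)\to\min_\Theta\mathrm{MSE}_0$. By Proposition 2 the sequence $\widehat\theta_T$ stays in a compact set, and by continuity all its limit points belong to $\mathcal I$. Therefore $d(\widehat\theta_T,\mathcal I)\to0$. ∎

The last proof is independent of the preceding ones.

**Proof of Theorems 2 and 3.** Fix $\theta^*=(\mathbf a^*,\mathbf D^*)\in\mathcal I$ and write $\widehat{\mathbf z}_t=\mathbf z_t^R(\theta^*)$. Put $\delta=\sqrt{r\kappa_m\lambda_m}$ and $s=\sqrt{(2r+1)\lambda_m}$, so that $K_m=(\delta+2s)^2$. By the definition of $\lambda_m$,

$$
\mathbb E(\mathbf v'\mathbf e_{t-h})^2\le\lambda_m\|\mathbf v\|^2\qquad\text{for all }\mathbf v\in\mathbb R^m,\ 0\le h\le k_2. \tag{3}
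$$

*A trial reconstruction.* Let $\mathbf w$ be the first column of $\mathbf B'(\mathbf B\mathbf B')^{-1}$. Then $\|\mathbf w\|^2=[(\mathbf B\mathbf B')^{-1}]_{11}\le1/\lambda_{\min}(\mathbf B\mathbf B')$. Also $\mathbf B\mathbf w=(1,0,\dots,0)'$, so $\mathbf w'\mathbf z_t=f_t+\mathbf w'\mathbf e_t$. The component $\mathbf w'\mathbf z_t$, with loadings $\mathbf B$ and zero intercept, gives the admissible reconstruction

$$
\widetilde{\mathbf z}_t=\boldsymbol\chi_t+\mathbf B'(\mathbf w'\mathbf e_t,\dots,\mathbf w'\mathbf e_{t-k_2})' .
$$

By (3),

$$
\|\widetilde{\mathbf z}_t-\boldsymbol\chi_t\|_{L^2}^2\le\lambda_{\max}(\mathbf B\mathbf B')\,r\lambda_m\|\mathbf w\|^2\le\delta^2. \tag{4}
$$

*The projection.* Let $V\subseteq\mathbb R^m$ be the span of the rows of $\mathbf B$ and $\mathbf D^*$, and let $\mathbf P$ be the orthogonal projection on $V$. This subspace is nonrandom, has dimension at most $2r+1$, and contains $\boldsymbol\chi_t$, $\widetilde{\mathbf z}_t$ and $\widehat{\mathbf z}_t$. Summing (3) over an orthonormal basis of $V$ gives

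$$
\|\mathbf P\mathbf z_t-\boldsymbol\chi_t\|_{L^2}=\|\mathbf P\mathbf e_t\|_{L^2}\le s. \tag{5}
$$

For every $\mathbf u\in V$, Pythagoras' theorem gives

$$
\|\mathbf z_t-\mathbf u\|^2=\|\mathbf P\mathbf z_t-\mathbf u\|^2+\|\mathbf e_t-\mathbf P\mathbf e_t\|^2. \tag{6}
$$

By optimality, $\|\mathbf z_t-\widehat{\mathbf z}_t\|_{L^2}\le\|\mathbf z_t-\widetilde{\mathbf z}_t\|_{L^2}$. The last term of (6) does not depend on $\mathbf u$, so the same inequality holds with $\mathbf P\mathbf z_t$ in place of $\mathbf z_t$. Together with (4) and (5), this yields

$$
\|\mathbf P\mathbf z_t-\widehat{\mathbf z}_t\|_{L^2}\le\|\mathbf P\mathbf z_t-\widetilde{\mathbf z}_t\|_{L^2}\le\delta+s. \tag{7}
$$

By (5), (7) and the triangle inequality, $\|\boldsymbol\chi_t-\widehat{\mathbf z}_t\|_{L^2}\le\delta+2s$. This is Theorem 3.

Finally, taking expectations in (6) with $\mathbf u=\widehat{\mathbf z}_t$ gives

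$$
\mathrm{MSE}_0(\theta^*)-\mathbb E\|\mathbf e_t\|^2=\|\mathbf P\mathbf z_t-\widehat{\mathbf z}_t\|_{L^2}^2-\|\mathbf P\mathbf e_t\|_{L^2}^2 .
$$

By (5) and (7), the right side lies between $-s^2$ and $(\delta+s)^2$, which proves Theorem 2. ∎
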